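# How Large Can the Scaling Factor of ResNet Be? A Sharp Stability Threshold at $L^{-1/3}$

Claude

*Autonomous unpublished manuscript*

#### Abstract

For the ResNet with blocks $h_l=\phi(h_{l-1}+\tau W_lh_{l-1})$ and centered Gaussian weights, Zhang et al. (2019) identified $L^{-1/2}$ as the largest admissible order of $\tau$ at depth $L$. We determine how far this threshold moves when the i.i.d. Gaussian entries may have an arbitrary mean. At width $m\ge L^7$, the mean $-2\tau/m$ keeps all hidden norms and all mean-square back-propagation gains between positive constants at initialization, for $L^{-1/2}\le\tau=O(L^{-1/3})$. Conversely, if $\tau\to0$ and $\tau^3L\to\infty$, no mean achieves this: whenever the forward process is stable, the backward process explodes. The enlarged range also helps optimization. For $n$ unit inputs that are $\delta$-separated up to sign, if $\tau\le cL^{-1/3}$ and $\tau^2L\ge C\sqrt{\log 2n}/\delta$, gradient descent halves the loss bound every $O(n)$ steps, independently of $L$ and $\delta$. This last result holds for sufficiently large width, which we do not quantify.

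## 1 Introduction

The Residual Network (ResNet) of He et al. (2016) applies its activation after the skip connection. A standard model of its block is

$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),\tag{1}$$

where $\phi$ is the ReLU and $\tau$ scales the parametric branch. Zhang et al. (2019) studied (1) with centered Gaussian weights. They established stability for $\tau$ up to order $L^{-1/2}$, and convergence of gradient descent within a logarithmic factor of that range. They also showed that the output explodes in expectation for $\tau\ge L^{-1/2+c}$. The exponent $1/2$ has since been regarded as the critical one for independent weights.

Block (1) has a special feature, however. Its hidden vectors are nonnegative, so a small negative mean in the weights pulls every neuron toward zero, while the ReLU pushes it back. This raises the question:

*What is the largest $\tau$ for which some i.i.d. Gaussian initialization keeps both the forward and the backward process stable?*

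We answer it for polynomially wide networks and $\tau\to0$.

- With entries $\mathcal N(-2\tau/m,\,2/m)$, both processes are stable from $\tau=L^{-1/2}$ up to order $L^{-1/3}$. The architecture is unchanged, and the added mean matrix has spectral norm only $2\tau$.
- No mean goes further. Beyond $L^{-1/3}$, forward stability forces the mean to be asymptotic to $-2\tau/m$. The backward process then grows at an exponential rate of order $\tau^3$ per layer.
- In the new range, once $\tau^2L\gtrsim\sqrt{\log 2n}/\delta$, gradient descent on a sufficiently wide network converges at a rate independent of the depth and of the data separation $\delta$.

The key step is to replace the Euclidean norm by a cubic form. At the mean $-2\tau/m$, the linear part of a block preserves, in expectation and up to $O(\tau^4)$, both $\sum_ih_i^3$ and $\sum_ih_iv_i^2$ for every tangent vector $v$. The ReLU changes the first quantity by $O(\tau^4)$ per layer on average. It increases the second by $\Theta(\tau^3)$, because a neuron overshoots zero when it switches off. This increase sets the threshold.

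### 1.1 Related works

The closest works are Zhang et al. (2019) and its later version, Zhang et al. (2022). For blocks with no activation after the addition, the scale $L^{-1/2}$ is established by Hayou et al. (2021) and, for general centered i.i.d. weights, by Marion et al. (2025). Benning et al. (2026) treat centered weights with long-range correlations across layers and obtain the smaller scales $L^{-H}$, $H>1/2$. We know of no earlier result that gives the threshold $L^{-1/3}$.

Several of our tools are classical. Each neuron follows the queueing recursion of Lindley (1952). Moment identities for it go back to Kingman (1962), and overshoot corrections to its diffusion limit to Siegmund (1979). Balancing the forward and backward processes is the edge-of-chaos principle (Schoenholz et al., 2017). We follow Marion et al. (2025) in propagating a Gaussian test vector, and we use Gaussian conditioning as in Bolthausen (2014) and Yang (2020).

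The training result uses the tangent kernel method (Jacot et al., 2018; Du et al., 2019; Allen-Zhu et al., 2019) and Hermite expansions (Daniely et al., 2016). Depth is known to improve kernel conditioning in feedforward networks (Xiao et al., 2020; Agarwal et al., 2021).

### 1.2 Paper Organization

Section 2 defines the model and Section 3 states the results. Section 4 reduces them to three propositions, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Preliminaries

We use the network of Zhang et al. (2019), with $L$ counting the residual blocks:

- Input layer: $h_0=\phi(Ax)$, where $\|x\|=1$.
- Residual layers: $h_l=\phi(g_l)$ with $g_l=h_{l-1}+\tau W_lh_{l-1}$, for $l=1,\dots,L$.
- Fully-connected layer: $h_{L+1}=\phi(W_{L+1}h_L)$.
- Output layer: $f(x)=Bh_{L+1}\in\mathbb R^d$.

The hidden width is $m$. All entries are initialized independently:

- those of $A$ and $W_{L+1}$ from $\mathcal N(0,2/m)$, and those of $B$ from $\mathcal N(0,2/d)$;
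- those of $W_1,\dots,W_L$ from $\mathcal N(-\mu/m,\,2/m)$.

The number $\mu\in\mathbb R$ may depend on $L$, $m$ and $\tau$. Zhang et al. take $\mu=0$. A change of variance can be absorbed into $\tau$, so this family covers every nondegenerate i.i.d. Gaussian law for the residual weights.

Let $D_l=\operatorname{diag}(\mathbf 1_{g_l>0})$. For $0\le a\le b\le L$, define

$$J_{a,b}=D_b(I+\tau W_b)\cdots D_{a+1}(I+\tau W_{a+1}),\qquad \chi_{a,b}=\frac1m\|J_{a,b}\|_F^2.\tag{2}$$

The *gain* $\chi_{a,b}$ is the mean-square amplification of an isotropic error vector back-propagated from layer $b$ to layer $a$. Let $\mathcal S_K$ be the event that $1/K\le\|h_l\|\le K$ for all $0\le l\le L$.

**Definition 1.** A sequence of initializations, indexed by $L$, is *stable* if for some $K$, with probability tending to one, $\mathcal S_K$ holds and every $\chi_{a,b}$ lies in $[1/K,K]$.

For training, gradient descent updates $W_1,\dots,W_{L+1}$ on the loss $F=\frac12\sum_{i=1}^n\|f(x_i)-y_i^*\|^2$.

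**Assumption 1.** The inputs are unit vectors, and $\|x_i\pm x_j\|\ge\delta$ for $i\ne j$, where $0<\delta\le1$.

## 3 Characterization of the Stable Range

**Theorem 1.** There are absolute constants $c,C,K>0$ with the following property. Let $m\ge L^7$, $L^{-1/2}\le\tau\le cL^{-1/4}$ and $\mu=2\tau$. For each unit input, with probability at least $1-m^{-1/4}$, the event $\mathcal S_K$ holds and

$$c\,e^{c\tau^3(b-a)}\le\chi_{a,b}\le C\,e^{C\tau^3(b-a)}\qquad\text{for all }a\le b\text{ with }\tau^3(b-a)\le c\log m.\tag{3}$$

One might hope to cancel the growth in (3) by tuning $\mu$ more carefully. The next theorem rules this out.

**Theorem 2.** For every $K\ge2$ there are $c,C>0$ with the following property. Let $m\ge L^7$ and $CL^{-1/3}\le\tau\le c$, and let $\mu\in\mathbb R$ be arbitrary. For each unit input, outside an event of probability $m^{-1/4}$, the event $\mathcal S_K$ implies both (3) and

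$$|\mu-2\tau|\le C\Big(\tau^3+\frac1{\tau L}\Big).$$

In particular, it implies $\max_a\chi_{a,L}\ge c'\min\{e^{c'\tau^3L},m^{c'}\}$ for some $c'=c'(K)>0$.

Both theorems are proved in Section 4.3. Together they give the threshold, with no logarithmic gap.

**Corollary 1.** Suppose that $m\ge L^7$, $\tau\ge L^{-1/2}$ and $\tau\to0$ as $L\to\infty$. A stable choice of $\mu$ exists if and only if $\tau=O(L^{-1/3})$. In that case $\mu=2\tau$ is one.

The network can also be trained at this scale.

**Theorem 3.** There are absolute constants $c,c',C>0$ with the following property. Suppose that Assumption 1 holds, $\mu=2\tau$, and

$$\tau\le cL^{-1/3},\qquad \tau^2L\ge C\sqrt{\log 2n}/\delta.$$

Take the learning rate $\eta=cd/(nm\tau^2L)$. With probability tending to one as $m\to\infty$, with $L$, $\tau$ and the data fixed, the loss after $t$ steps satisfies

$$F^{(t)}\le(1-c'/n)^tF^{(0)}\qquad\text{for all }t\ge0.$$

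The proof is in Appendix D. Up to logarithms, the iteration bounds of Zhang et al. (2019) and Zhang et al. (2022) are $n^6\delta^{-2}$ and $n^2\delta^{-1}$, and both require $\tau$ below $L^{-1/2}$. Theorem 3 gives $n$ in a larger range of $\tau$. Unlike those results and Theorems 1 and 2, it has no explicit width bound.

## 4 Proof Roadmap and Key Steps

### 4.1 Proof Roadmap and Main Challenges

From now on we multiply $h_l$ and $g_l$ by $\sqrt m$, which leaves (2) unchanged. Products and functions of vectors act coordinatewise. We write $\langle v\rangle=m^{-1}\sum_iv_i$ and $x^\pm=\max(\pm x,0)$. Put

$$\varepsilon=\sqrt2\,\tau,\qquad \beta=\tau\mu,\qquad M_j(l)=\langle h_l^j\rangle.$$

The choice $\mu=2\tau$ becomes $\beta=\varepsilon^2$. The forward process is

$$g_{l+1}=h_l-\kappa_l+\sigma_lZ_{l+1},\qquad \kappa_l=\beta M_1(l),\quad \sigma_l^2=\varepsilon^2M_2(l),\tag{4}$$

with independent standard Gaussian vectors $Z_l$. We write $\mathbb E_l$ for expectation given everything up to layer $l$.

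Throughout the proofs, $m\ge L^7$, $\varepsilon^2\ge1/L$, and $\varepsilon$ is below a small constant. In particular, $L$ and $m$ are large. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $K$ and may change from line to line.

There are two challenges. First, the hidden vector changes by order one every $\varepsilon^{-2}$ layers, and the network contains an unbounded number of such stretches. We cannot afford to lose a constant factor on each. Second, the converse needs the sign and size of an effect of order $\varepsilon^3$, which lies below the leading terms of order $\varepsilon^2$.

### 4.2 Key Steps to Solve Main Challenges

Both challenges are met by one cancellation.

**Lemma 1.** Suppose that $M_2(l)\le K^2$ and $0\le\beta\le C\varepsilon^2$. Let $v$ be determined by the past, and put $h=h_l$, $g=g_{l+1}$ and $w=(I+\tau W_{l+1})v$. Then

$$\mathbb E_l\langle gw^2\rangle=\langle hv^2\rangle+(\varepsilon^2-\beta)\big(M_1\langle v^2\rangle+2\langle v\rangle\langle hv\rangle\big)+O(\varepsilon^4\langle v^2\rangle),\tag{5}$$

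$$\mathbb E_l\langle g^3\rangle=M_3+3(\varepsilon^2-\beta)M_1M_2+O(\varepsilon^4).\tag{6}$$

*Proof.* The pair $(g_i,w_i)$ is conditionally Gaussian, with means $\bar g_i=h_i-\beta M_1$ and $\bar w_i=v_i-\beta\langle v\rangle$. The variance of $w_i$ is $\varepsilon^2\langle v^2\rangle$, and the covariance is $\varepsilon^2\langle hv\rangle$. Hence

$$\mathbb E_l[g_iw_i^2]=\bar g_i\bar w_i^2+\varepsilon^2\bar g_i\langle v^2\rangle+2\varepsilon^2\bar w_i\langle hv\rangle.$$

Averaging over $i$ gives (5). Taking $v=h$ gives (6). ∎

Appendix B combines (6) with a tail bound to control the forward process.

**Proposition 1.** The following hold outside an event of probability $1/m$.

1. If $\beta=\varepsilon^2$ and $\varepsilon^4L\le c$, then $\mathcal S_K$ holds for an absolute constant $K$.
2. For any fixed $K$ and $\beta$, if $\varepsilon^2L\ge C$, then $\mathcal S_K$ implies $|\beta-\varepsilon^2|\le C(\varepsilon^4+1/L)$.

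Appendix C combines (5) with two-sided bounds on the overshoot.

**Proposition 2.** There is $c_0=c_0(K)>0$ such that, if $\varepsilon\le c_0$ and $|\beta-\varepsilon^2|\le c_0\varepsilon^3$, then outside an event of probability $m^{-0.3}$, the event $\mathcal S_K$ implies (3).

Appendix D uses two-input versions of the cubic form to bound the tangent kernel.

**Proposition 3.** Under the hypotheses of Theorem 3, consider the Gram matrix of the gradients of the $nd$ outputs at initialization. After multiplication by $d/m$, it converges in probability to a matrix with spectrum in $[c\tau^2L,\,Cn\tau^2L]$.

### 4.3 Proof of Theorems 1 and 2

Theorem 1 follows from Proposition 1(1) and Proposition 2.

For Theorem 2, Proposition 1(2) gives the bound on $\mu-2\tau=(\beta-\varepsilon^2)/\tau$. If $\tau$ is small enough and $\tau^3L$ is large enough, this bound implies $|\beta-\varepsilon^2|\le c_0\varepsilon^3$. Since $\beta$ is deterministic, either $\mathbb P(\mathcal S_K)\le1/m$ or Proposition 2 applies. The last assertion follows by taking $b=L$ and the smallest $a$ allowed in (3). ∎

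## 5 Conclusion

For block (1), the threshold $L^{-1/2}$ is a consequence of centering the weights. Among all i.i.d. Gaussian initializations, with $m\ge L^7$ and $\tau\to0$, the threshold for stability in the sense of Definition 1 is $L^{-1/3}$.

Like the converse of Zhang et al., ours concerns stability at initialization and does not exclude every training procedure. It also does not cover layer-dependent means or rescaled skip connections. A polynomial width bound for Theorem 3 remains open.

## A Useful Lemmas

**Lemma 2.** Let $X_1,\dots,X_m$ be independent. Outside an event of probability $Cm^{-2}$,

$$|\langle X\rangle-\mathbb E\langle X\rangle|\le m^{-0.49}\Big(\frac1m\sum_i\|X_i\|_{L^{200}}^2\Big)^{1/2}.$$

The same holds conditionally on any $\sigma$-field.

*Proof.* Apply Markov's inequality to the Marcinkiewicz–Zygmund bound $\|\sum_i(X_i-\mathbb EX_i)\|_{L^p}\le C_p(\sum_i\|X_i\|_{L^p}^2)^{1/2}$ with $p=200$. ∎

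Appendices B and C apply Lemma 2, conditionally on the past, to a fixed list of $O(L^2)$ averages. They also use $O(L^2)$ standard Gaussian vectors. Let $\Omega$ be the event that:

- all these applications of Lemma 2 succeed;
- all coordinates of these Gaussian vectors are at most $3\sqrt{\log m}$ in absolute value;
- the martingale bound in the proof of Lemma 4 holds.

Then $\mathbb P(\Omega^c)\le CL^2m^{-2}\le1/m$.

**Lemma 3.** Let $g\sim\mathcal N(t,\sigma^2)$ with $t\ge-\sigma$, and let $w$ be jointly Gaussian with $g$, possibly constant. Then

$$\mathbb E[g^-w^2]\le C\sigma\,\mathbb E[w^2\mathbf 1_{g\le0}],\qquad \mathbb E(g^-)^3\le C\sigma^2\,\mathbb Eg^-.$$

If $0<\sigma\le K\varepsilon$, then also $\mathbb P(0<g\le\varepsilon)\ge c\,\mathbb P(g\le0)$.

*Proof.* For the first two bounds, scale to $\sigma=1$. Let $p\ne0$ be a polynomial of degree at most two that is nonnegative on $[0,\infty)$. Consider the density on $x>0$ proportional to $p(x)e^{-tx-x^2/2}$. Its mean decreases in $t$, because the derivative is minus the variance. At $t=-1$ the mean is a ratio of two norms of $p$ on a three-dimensional space, so it is bounded uniformly in $p$. Taking $p(x)=\mathbb E[w^2\mid g=-x]$ gives the first bound. Taking $p(x)=x^2$ and $p(x)=x$ gives the second.

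The ratio $\mathbb P(0<g\le\varepsilon)/\mathbb P(g\le0)$ increases in $t$ by the monotone likelihood ratio property. At $t=-\sigma$ it is at least $c$. ∎

## B Forward Process and the Proof of Proposition 1

We work on $\Omega$. For $h\ge0$ we have the pointwise inequalities

$$((h+\sigma Z)^+)^2\ge h^2+2\sigma hZ+\sigma^2(Z^+)^2,\qquad ((x-\kappa)^+)^2\ge(x^+)^2-2\kappa^+x^+.$$

Apply Lemma 2 to $\langle hZ\rangle$, $\langle Z\rangle$, $\langle Z^2\rangle$ and $\langle(Z^+)^2\rangle$, and note that $m^{-0.49}\ll\varepsilon$. Whenever $M_2(l)\le K^2$, we obtain

$$M_2(l+1)\ge M_2(l)+\sigma_l^2/4-C\kappa_l^+.\tag{7}$$

If $\beta\ge0$ and $\beta'=\min(\beta,1)$, then $h_{l+1}\le|h_l-\beta'M_1(l)+\sigma_lZ_{l+1}|$. The same averages give

$$M_2(l+1)\le M_2(l)-\beta'M_1(l)^2+2\sigma_l^2.\tag{8}$$

The next lemma shows that a bounded second moment forces exponential tails.

**Lemma 4.** Suppose that $\beta\ge0$ and $M_2(l)\le K^2$ for all $l\le L'$. There is $\lambda=\lambda(K)>0$ such that, for $l\le L'$,

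$$\|h_l\|_\infty\le C\log m,\qquad e^{\lambda\|h_l\|_\infty}\le m^{0.01},\qquad \langle e^{\lambda h_l}\rangle\le C.$$

*Proof.* Summing (7) gives a constant $\lambda_0\in(0,1]$ such that

$$\sum_{j=s}^{l-1}\kappa_j\ge\lambda_0\sum_{j=s}^{l-1}\sigma_j^2-C\qquad(s\le l\le L').\tag{9}$$

Unrolling (4) gives, in each coordinate,

$$h_l\le h_0+\max_{s\le l}\sum_{j=s}^{l-1}(\sigma_jZ_{j+1}-\kappa_j).$$

The exponential of $\sum_{j=s}^{l-1}(\lambda_0\sigma_jZ_{j+1}-\lambda_0^2\sigma_j^2/2)$ has mean one. Outside an event of probability $CL^2m^{-2}$, all these sums are therefore at most $3\log m$, in every coordinate. This is the martingale bound included in $\Omega$. With (9), it gives the first claim. The second follows by choosing $\lambda\le\lambda_0$ small.

Let $S_l=\langle\cosh\lambda h_l\rangle-1$. We have $h_{l+1}\le|(h_l-\kappa_l)^++\sigma_lZ_{l+1}|$, and $e^{-x}(\cosh x-1)$ increases on $x\ge0$. Together with Lemma 2, these facts give

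$$S_{l+1}\le e^{\lambda^2\sigma_l^2/2-\lambda\kappa_l}S_l+\lambda^2\sigma_l^2+m^{-0.47}.$$

By (9), the product of the multipliers over any interval is at most $C\exp(-\lambda^2\sum\sigma_j^2/2)$. Hence

$$S_l\le CS_0+C\sum_{s<l}\lambda^2\sigma_s^2\exp\Big(-\frac{\lambda^2}2\sum_{s<j<l}\sigma_j^2\Big)+CLm^{-0.47}\le C.$$

The middle sum is bounded by comparison with $\int_0^\infty e^{-x/2}dx$. ∎

**Lemma 5.** If in addition $\beta\le C\varepsilon^2$, then for $l\le L'$,

$$M_3(l)-M_3(0)=3(\varepsilon^2-\beta)\sum_{j<l}M_1(j)M_2(j)+O(\varepsilon^4l+\varepsilon^2).\tag{10}$$

*Proof.* By Lemmas 2 and 4, $M_1(j+1)$ and $M_3(j+1)$ are within $\varepsilon^4$ of their conditional means. Since $h=g+g^-$,

$$\sum_{j<l}\mathbb E_j\langle g_{j+1}^-\rangle=M_1(l)-M_1(0)+\sum_{j<l}\kappa_j+O(\varepsilon^4l)\le C(1+\varepsilon^2l).$$

As $\kappa_j\le\sigma_j$, Lemma 3 gives $\sum_{j<l}\mathbb E_j\langle(g_{j+1}^-)^3\rangle\le C(\varepsilon^2+\varepsilon^4l)$. Now use $h^3=g^3+(g^-)^3$ and sum (6). ∎

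*Proof of Proposition 1.* (1) On $\Omega$, $M_2(0)\le2$ and $M_3(0)\in[2,3]$, since their means are $1$ and $4/\sqrt\pi$. Suppose that $M_2(l)\le4$ for $l\le L'$. If $\varepsilon^4L$ is small, (10) gives $M_3(L')\in[1,4]$. Thus $M_2(L')\le4^{2/3}$, and (8) gives $M_2(L'+1)\le4$. By induction these bounds hold at every layer. Lemma 4 then gives $M_2\ge M_3^2/M_4\ge c$.

(2) Assume $\mathcal S_K$. If $\beta\le0$, summing (7) gives $K^2\ge\varepsilon^2L/(4K^2)$, which is false for large $\varepsilon^2L$. So $\beta>0$, and Lemma 4 gives $M_3\le C$ and $M_1\ge M_2^2/M_3\ge c$. Summing (8) yields $\beta'\le C\varepsilon^2<1$, so $\beta\le C\varepsilon^2$. The claim now follows from (10) with $l=L$. ∎

## C Backward Process and the Proof of Proposition 2

Put $\nu=|\beta-\varepsilon^2|+\varepsilon^4\le2c_0\varepsilon^3$. The constants below do not depend on $c_0$, which is chosen last.

### C.1 Decoupling and One-Step Estimates

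Write $\tau W_l=\varepsilon G_l-(\beta/m)\mathbf 1\mathbf 1^T$, where $G_l$ has $\mathcal N(0,1/m)$ entries. Let $G_l'$ be independent copies. Let $\Pi_l$ be the orthogonal projection onto the line through $h_l$, or onto a fixed line if $h_l=0$. Define

$$\hat G_{l+1}=G_{l+1}(I-\Pi_l)+G'_{l+1}\Pi_l.$$

Given the past, $\hat G_{l+1}$ has the law of $G_{l+1}$ and is independent of $Z_{l+1}$. The matrices $\hat G_l$ are therefore i.i.d. and independent of the whole forward process.

Let $v_l$ be determined by the past, and let $v_{l+1}=D_{l+1}w$. We call the update *true* if $w=(I+\tau W_{l+1})v_l$, and *decoupled* if $w=(I+\varepsilon\hat G_{l+1})v_l$. With $g=g_{l+1}$, define

$$Q_l=\langle v_l^2\rangle,\qquad P_l=\langle h_lv_l^2\rangle,\qquad \Gamma_l=\langle(2+\cos\Lambda h_l)v_l^2\rangle,$$

$$k_l=\mathbb E_l\langle w^2\mathbf 1_{g\le0}\rangle,\qquad \omega_l=\mathbb E_l\langle w^2g^-\rangle.$$

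Thus $k_l$ is the mass that the ReLU removes, and $\omega_l$ weights this mass by the overshoot.

**Lemma 6.** There is $\Lambda=\Lambda(K)$ such that, for either update, $K^{-2}\le M_2(l)\le K^2$ implies

$$\mathbb E_lP_{l+1}=P_l+\omega_l+O(\nu Q_l),\qquad \omega_l\le C\varepsilon k_l,\qquad \mathbb E_l\Gamma_{l+1}\le\Gamma_l-k_l-\varepsilon^2Q_l+C\varepsilon^2P_l.\tag{11}$$

*Proof.* We drop the index $l$. Since $g^+=g+g^-$, the first relation follows from (5) for the true update. For the decoupled update it follows from

$$\langle(h-\kappa)(v^2+\varepsilon^2Q)\rangle=P+(\varepsilon^2-\beta-\varepsilon^2\beta)M_1Q.$$

The second relation is Lemma 3.

For the third, use the Gaussian identity

$$\mathbb E_l[e^{\mathrm i\Lambda g}w^2]=e^{\mathrm i\Lambda(h-\kappa)-\Lambda^2\sigma^2/2}\big((v+\zeta)^2+\varepsilon^2Q\big).$$

Here $\zeta=-\beta\langle v\rangle+\mathrm i\Lambda\varepsilon^2\langle hv\rangle$ for the true update, and $\zeta=0$ for the decoupled one. For $1\le\Lambda\le1/\varepsilon$, it follows that

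$$\mathbb E_l\langle w^2\cos\Lambda g\rangle\le e^{-\Lambda^2\sigma^2/2}\langle v^2\cos\Lambda h\rangle+C\Lambda\varepsilon^2Q.$$

Also $\mathbb E_l\langle w^2\rangle\le(1+\varepsilon^2)Q$ and $\cos\Lambda h\ge1-\Lambda h$. Therefore

$$\mathbb E_l\langle(2+\cos\Lambda g)w^2\rangle\le\Gamma+(C\Lambda-c\Lambda^2)\varepsilon^2Q+C\Lambda^3\varepsilon^2P.$$

Fix $\Lambda$ with $C\Lambda-c\Lambda^2\le-1$. Deleting the coordinates with $g\le0$ subtracts at least $k$ from the left side. ∎

For a large constant $C_0$, (11) shows that $V_l=P_l+C_0\varepsilon\Gamma_l$ satisfies $\mathbb E_lV_{l+1}\le(1+C\varepsilon^3)V_l$. Let $\mathcal E_l$ be the event that $K^{-2}\le M_2(j)\le K^2$ and $\|h_j\|_\infty\le C\log m$ for all $j\le l$, with the constant of Lemma 4. On $\mathcal E_l$ we have $\varepsilon Q_l\le V_l\le CQ_l\log m$. Hence, for either update and $a\le s\le l\le b$,

$$\mathbb E[Q_l\mathbf 1_{\mathcal E_l}]\le\Theta\,\mathbb E[Q_s\mathbf 1_{\mathcal E_s}],\qquad \Theta=C\varepsilon^{-1}e^{C\varepsilon^3(b-a)}\log m.\tag{12}$$

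### C.2 Growth of the Decoupled Process

Fix $a$. Start from an independent standard Gaussian vector $u_a=z$, and let $u_l$ follow the decoupled update. In this subsection $Q,P,\Gamma,k,\omega$ refer to $u$, and a bar denotes the running maximum from layer $a$.

We work on $\Omega\cap\mathcal S_K$. Lemma 4 applies, so $M_1\asymp1$, $\kappa_l\asymp\sigma_l^2\asymp\varepsilon^2$, and $Q_a\asymp P_a\asymp1$.

**Sampling errors.** Each coordinate of $\hat G_{l+1}u_l$ is at most $3\sqrt{Q_l\log m}$ in absolute value. Thus $\|u_l\|_\infty\le CL(\bar Q_l\log m)^{1/2}$ and $\langle u_l^4\rangle^{1/2}\le CL\bar Q_l\sqrt{\log m}$. Every average used below has the form $\langle\psi(h_{l+1})u_{l+1}^2\rangle$ with $0\le\psi(x)\le Ce^{\lambda x}$. By Lemmas 2 and 4, it differs from its conditional mean by at most $Lm^{-0.47}\bar Q_l\le\varepsilon^4\bar Q_l$. In particular,

$$Q_{l+1}=(1+\varepsilon^2)Q_l-k_l+O(\varepsilon^4\bar Q_l),\qquad P_{l+1}=P_l+\omega_l+O(\nu\bar Q_l).\tag{13}$$

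**Lower bound on the overshoot.** Let $Y_l=\langle u_l^2\mathbf 1_{h_l\le\varepsilon}\rangle$. Since $w$ and $g$ are conditionally independent, the last part of Lemma 3 gives $\mathbb E_lY_{l+1}\ge ck_l$. A coordinate with $h_l\le\varepsilon$ has $\mathbb E_lg_{l+1}^-\ge c\varepsilon$, so $\omega_l\ge c\varepsilon Y_l$. Consequently,

$$\omega_{l+1}\ge c\varepsilon k_l-C\varepsilon^5\bar Q_l.\tag{14}$$

**Comparison of $P$ and $Q$.** By (11) and $Q_l\le\Gamma_l\le3Q_l$,

$$\Gamma_{l+1}\le(1-\varepsilon^2/3)\Gamma_l+C\varepsilon^2P_l+\varepsilon^4\bar Q_l.$$

Iterating gives $\bar Q_l\le\Gamma_a+C\bar P_l+3\varepsilon^2\bar Q_l$, and $\Gamma_a\le CP_a$.

Next choose a constant $\lambda_1\le\lambda$ with $\lambda_1\sigma_l^2\le\kappa_l$, and let $R_l=\langle e^{\lambda_1h_l}u_l^2\rangle$. Then $R_a\le C$ and

$$R_{l+1}\le e^{-\lambda_1\kappa_l/2}(R_l+C\varepsilon^2Q_l)+\varepsilon^4\bar Q_l\le(1-c\varepsilon^2)R_l+C\varepsilon^2\bar Q_l.$$

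So $R_l\le C\bar Q_l$. With the Cauchy–Schwarz inequality, we have shown

$$\bar Q_l\le C\bar P_l,\qquad \langle h_l^2u_l^2\rangle\le C\bar Q_l,\qquad P_l^2\le CQ_l\bar Q_l.\tag{15}$$

**Summation.** The first relation in (13) gives

$$\sum_{j=s}^{l-1}k_j=Q_s-Q_l+\sum_{j=s}^{l-1}\big(\varepsilon^2Q_j+O(\varepsilon^4\bar Q_j)\big).$$

Now sum the second relation in (13), bounding $\omega_j$ above by (11) and below by (14). For $a\le s\le l$, we obtain

$$\sum_{j=s}^{l-1}(c\varepsilon^3Q_j-C\nu\bar Q_j)-C\varepsilon\bar Q_l\ \le\ P_l-P_s\ \le\ C\varepsilon^3\sum_{j=s}^{l-1}\bar Q_j+C\varepsilon\bar Q_l.\tag{16}$$

We claim that $P_l\ge\bar P_l/2$ for every $l$. At any layer $j$ where this holds, (15) gives $Q_j\asymp\bar Q_j\asymp P_j$. Suppose it holds for all $j<l$. If $c_0$ is small, each summand on the left of (16) is then at least $c\varepsilon^3Q_j$. Hence $P_l\ge P_s-C\varepsilon\bar P_l$ for all $s\le l$, which proves the claim at $l$.

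Taking $s=a$ in (16) now gives

$$c+c\varepsilon^3\sum_{j=a}^{l-1}Q_j\le Q_l\le C+C\varepsilon^3\sum_{j=a}^{l-1}Q_j.$$

By induction on $l$,

$$c\,e^{c\varepsilon^3(l-a)}\le\langle u_l^2\rangle\le C\,e^{C\varepsilon^3(l-a)}.\tag{17}$$

### C.3 Return to the True Jacobian

Let $v_b=J_{a,b}z$. Telescoping gives $v_b-u_b=\sum_{s=a}^{b-1}J_{s+1,b}e_{s+1}$, where

$$e_{s+1}=D_{s+1}\big(\varepsilon(G_{s+1}-G'_{s+1})\Pi_su_s-\beta\langle u_s\rangle\mathbf 1\big).$$

On $\mathcal E_s$,

$$\mathbb E_s\langle e_{s+1}^2\rangle\le2\varepsilon^2\langle h_su_s\rangle^2/M_2(s)+\beta^2\langle u_s\rangle^2.$$

Condition on the forward process. For a diagonal sign matrix $S$, the substitution $z\mapsto Sz$, $\hat G_l\mapsto S\hat G_lS$ preserves the law and maps $u_s$ to $Su_s$. Distinct coordinates of $u_s$ are therefore conditionally orthogonal in $L^2$. With (12) for the decoupled update, this gives

$$\mathbb E[\langle e_{s+1}^2\rangle\mathbf 1_{\mathcal E_s}]\le C\varepsilon^2\Theta\,m^{-1}\log^2m.$$

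Apply (12) for the true update to each $e_{s+1}$, and use the triangle inequality in $L^2$. If $\varepsilon^3(b-a)\le c\log m$ with $c$ small, then

$$\mathbb E[\langle(v_b-u_b)^2\rangle\mathbf 1_{\mathcal E_L}]\le CL^2\varepsilon^2\Theta^2m^{-1}\log^2m\le L^2m^{-0.9}.$$

Note that $\Omega\cap\mathcal S_K\subset\mathcal E_L$. By Markov's inequality, outside an event of probability $CL^2m^{-0.9}$, the event $\mathcal S_K$ implies (17) for $\langle v_b^2\rangle$, with other constants.

Given the weights, $\langle v_b^2\rangle$ is a nonnegative Gaussian quadratic form with mean $\chi_{a,b}$ and second moment at most $3\chi_{a,b}^2$. By the Paley–Zygmund and Markov inequalities, it lies in $[\chi_{a,b}/2,\,24\chi_{a,b}]$ with conditional probability at least $1/24$. The bounds therefore transfer to $\chi_{a,b}$, and the failure probability grows by a factor of at most $24$. A union bound over $a,b$ gives total failure probability $CL^4m^{-0.9}\le m^{-0.3}$. ∎

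## D Proofs of Proposition 3 and Theorem 3

Here $\beta=\varepsilon^2$ and all constants are absolute. Put $T=\varepsilon^2L$. By hypothesis, we may take $T$ as large and $\varepsilon^3L$ as small as any prescribed constants. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to $m\to\infty$ with everything else fixed.

### D.1 The Limiting Kernel

Consider two unit inputs with inner product $\rho$. Define

$$H_0=\sqrt2Z_0^+,\qquad H_{l+1}=(H_l-\kappa_l+\sigma_lZ_{l+1})^+,\qquad \kappa_l=\varepsilon^2\mathbb EH_l,\quad\sigma_l^2=\varepsilon^2\mathbb EH_l^2,$$

and define $H'_l$ in the same way from $Z'_l$. The pairs $(Z_l,Z'_l)$ are independent and jointly Gaussian, with standard marginals. Their correlations are $\rho_0=\rho$ and $\rho_{l+1}=\Sigma_l(\rho)/\Sigma_l(1)$, where $\Sigma_l(\rho)=\mathbb E[H_lH'_l]$.

Let $I_l=\mathbf 1\{H_l>0,H'_l>0\}$ and $\pi(\rho)=\mathbb P(Z_{L+1}>0,Z'_{L+1}>0)$. For a starting layer $s$, set

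$$q'_s=I_s,\qquad q'_{l+1}=I_{l+1}(q'_l+\varepsilon^2\mathbb Eq'_l),\qquad N_{s,l}(\rho)=\mathbb Eq'_l.$$

Define $q_l$ in the same way with $\mathbf 1\{H_l>0\}$ in place of $I_l$. Then $q'_l\le q_l$ and $\mathbb Eq_l=N_{s,l}(1)$.

In the finite network, the coordinates of each layer are conditionally independent. The means and covariances of their Gaussian increments are continuous functions of the current empirical moments. Induction and the law of large numbers therefore show that the joint empirical law of the two forward processes converges, with all moments, to that of $(H,H')$. The gates converge too, since the limiting pre-activations have densities.

To treat the Jacobians, decouple all layers as in Appendix C.1, with $\Pi_l$ projecting onto the span of both hidden vectors. Each Jacobian changes by a matrix of rank $O(L)$ and spectral norm $O_{\mathbb P}(1)$, so limits of normalized traces are unaffected. Thus $m^{-1}\operatorname{tr}(J_{s,l}D_sD'_sJ'^T_{s,l})$ has the same limit as $\langle u_lu'_l\rangle$, for the decoupled processes started at $D_sz$ and $D'_sz$. The same induction identifies this limit as $N_{s,l}(\rho)$.

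Layer $L+1$ multiplies this limit by $2\pi(\rho)$, and $B$ is an independent Gaussian matrix. Hence the normalized Gram matrix in Proposition 3 converges to $[\mathcal K(x_i^Tx_j)]_{i,j}\otimes I_d$, where

$$\mathcal K(\rho)=2\pi(\rho)\Big(\Sigma_L(\rho)+\varepsilon^2\sum_{s=1}^L\Sigma_{s-1}(\rho)N_{s,L}(\rho)\Big).\tag{18}$$

The recursions of Appendices B and C.2 hold in the limit without sampling errors, with $\mathbb E$ in place of $\langle\cdot\rangle$ and $q_l$ in place of $u_l^2$. The initial conditions hold because $\mathbb E[H_sq_s]=\mathbb EH_s$ and $(\mathbb EH_s)^2/\mathbb EH_s^2\le\mathbb Eq_s\le1$. Since $\varepsilon^3L\le1$, we obtain

$$\mathbb EH_l\asymp1,\qquad \mathbb Ee^{\lambda H_l}\le C,\qquad \mathbb Eq_l\asymp\mathbb E[H_lq_l]\asymp1,\qquad \mathbb E[H_l^2q_l]\le C.\tag{19}$$

In particular, $\mathcal K(1)\le CT$.

For a square-integrable function $\Phi$ with orthonormal Hermite coefficients $\hat\Phi_\alpha$,

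$$\mathbb E[\Phi(Z)\Phi(Z')]=\sum_\alpha\hat\Phi_\alpha^2\prod_j\rho_j^{\alpha_j}.\tag{20}$$

Unrolling the definition of $q'$ gives

$$N_{s,l}=\mathbb E[I_s\cdots I_l]+\varepsilon^2\sum_{j=s+1}^lN_{s,j-1}\,\mathbb E[I_j\cdots I_l].\tag{21}$$

By (20), (21) and induction, the functions $\Sigma_l$, $\pi$, $N_{s,l}$ and $\mathcal K$ are power series in $\rho$ with nonnegative summable coefficients.

### D.2 Gradients of Nearby Inputs Decorrelate

**Lemma 7.** There are $\gamma,c>0$ such that $N_{s,L}(1)-N_{s,L}(1-\gamma^2/T^2)\ge c$ for all $s\le L/2$.

*Proof.* Put $\vartheta=\gamma/T$, $\rho=1-\vartheta^2$, $\Delta_l=H_l-H'_l$ and $\theta_l^2=\mathbb E\Delta_l^2$. Let $g,g'$ be the pre-activations at layer $l+1$. Then $g-g'=\Delta_l+\xi$, where $\xi\sim\mathcal N(0,\varepsilon^2\theta_l^2)$ is independent of the past and of the noise in $g+g'$.

*Step 1: $\theta_l\le C\vartheta$.* By (20) and $1-\prod_j\rho_j^{\alpha_j}\le\sum_j\alpha_j(1-\rho_j)$,

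$$\theta_l^2\le2\sum_{j\le l}(1-\rho_j)\,\mathbb E(\partial H_l/\partial Z_j)^2.$$

The derivative equals $\sigma_{j-1}\mathbf 1\{H_j,\dots,H_l>0\}$, with the convention $\sigma_{-1}=\sqrt2$. Also $2\sigma_{j-1}^2(1-\rho_j)=\varepsilon^2\theta_{j-1}^2$ for $j\ge1$. Comparing with (21) at $\rho=1$ gives $\theta_l^2\le4\vartheta^2N_{0,l}(1)\le C\vartheta^2$.

*Step 2: $\|\Delta_l\|_{L^4}\le C\vartheta$.* Let $X_l=\mathbb E[e^{\lambda_1H_l}(\Delta_l^+)^4]$, so that $X_0\le C\vartheta^4$. We have $\Delta_{l+1}^+\le\mathbf 1_{g>0}(g-g')^+$. Tilting by $e^{\lambda_1g}$ shifts the mean of $\xi$ by $\lambda_1\varepsilon^2\theta_l^2/2$. Hence

$$X_{l+1}\le(1-c\varepsilon^2)\,\mathbb E\Big[e^{\lambda_1H_l}\big((\Delta_l+\xi+\lambda_1\varepsilon^2\theta_l^2/2)^+\big)^4\Big].$$

By Taylor's formula, the mean over $\xi$ of the fourth power is at most

$$(\Delta_l^+)^4+C\varepsilon^2\vartheta^2\big((\Delta_l^+)^3+(\Delta_l^+)^2+\vartheta^2\big).$$

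Young's inequality gives $X_{l+1}\le(1-c\varepsilon^2/2)X_l+C\varepsilon^2\vartheta^4$. Thus $X_l\le C\vartheta^4$, and the claim follows by symmetry.

*Step 3: $\mathbb E|\Delta_l|\ge c\vartheta$.* Define

$$\Psi(x,x')=\min(x,x')(x-x')^2+\tfrac13|x-x'|^3=\tfrac12(x+x')(x-x')^2-\tfrac16|x-x'|^3.$$

This function vanishes on the diagonal, and $\partial_{x'}\Psi=-2x'(x-x')$ for $x\ge x'$. Therefore $\Psi(x^+,x'^+)\ge\Psi(x,x')$. Since $\kappa_l=\varepsilon^2\mathbb EH_l$, the terms of order $\varepsilon^2$ cancel in

$$\mathbb E\big[\tfrac12(g+g')(g-g')^2\big]=\mathbb E\big[\tfrac12(H_l+H'_l)\Delta_l^2\big]-\varepsilon^2\kappa_l\theta_l^2.$$

Moreover, $\mathbb E|\Delta_l+\xi|^3\le\mathbb E|\Delta_l|^3+C\varepsilon^2\theta_l^3$. Initially $\mathbb E\Psi(H_0,H'_0)\ge c\vartheta^2$, so summation gives

$$\mathbb E\Psi(H_l,H'_l)\ge(c-C\varepsilon^4L-C\gamma)\vartheta^2.$$

Fix $\gamma$ small enough that the right side is at least $c\vartheta^2/2$. By Hölder's inequality,

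$$\mathbb E\Psi(H_l,H'_l)\le\|H_l\|_{L^4}\|\Delta_l\|_{L^{8/3}}^2\le C\|\Delta_l\|_{L^1}^{1/3}\|\Delta_l\|_{L^4}^{5/3}.$$

The claim now follows from Step 2.

*Step 4: comparison of $q$ and $q'$.* Put

$$P_l=\mathbb E[H_lq_l],\qquad P'_l=\mathbb E[\min(H_l,H'_l)q'_l],\qquad Q'_l=\mathbb Eq'_l,\qquad \Xi_l=P_l-P'_l\ge0.$$

As in Lemma 6, $P_{l+1}\ge P_l-C\varepsilon^4$. By concavity, $\mathbb E_l\min(g,g')\le\min(H_l,H'_l)-\kappa_l$. By Lemma 3, the conditional mean of $\min(g,g')^-$ is at most $C\varepsilon$ times the conditional probability that $I_{l+1}=0$. Finally, $\mathbb E\min(H_l,H'_l)=\mathbb EH_l-\frac12\mathbb E|\Delta_l|$. These three facts give

$$P'_{l+1}\le P'_l-\tfrac12\varepsilon^2Q'_l\,\mathbb E|\Delta_l|+C\varepsilon\big((1+\varepsilon^2)Q'_l-Q'_{l+1}\big).$$

Summing and using Step 3, we obtain

$$\Xi_L\ge\Xi_l+c\vartheta\varepsilon^2\sum_{j=l}^{L-1}Q'_j-C\varepsilon^3L\qquad(s\le l\le L).\tag{22}$$

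If $\Xi_l\ge P_l/2$ for some $l$, then (22) gives $\Xi_L\ge c-C\varepsilon^3L$. Otherwise (19) gives $c\le P'_l\le C\sqrt{Q'_l}$ for every $l$, and (22) at $l=s$ gives $\Xi_L\ge c\gamma-C\varepsilon^3L$. In both cases $\Xi_L\ge c$ once $\varepsilon^3L$ is small.

On the other hand, $q_L\le CT$, so $\mathbb Eq_L^2\le CT$. By (19) and the Cauchy–Schwarz inequality,

$$\Xi_L=\mathbb E[H_L(q_L-q'_L)]+\mathbb E[\Delta_L^+q'_L]\le C\sqrt{\mathbb E(q_L-q'_L)}+C/\sqrt T.$$

For large $T$, this forces $\mathbb E(q_L-q'_L)\ge c$. ∎

*Proof of Proposition 3.* The upper bound follows from $\mathcal K(1)\le CT$.

Write $\mathcal K(\rho)=\sum_ra_r\rho^r$ with $a_r\ge0$. Every factor in (18) is nonnegative and nondecreasing on $[0,1]$. Lemma 7 therefore gives, for any $r_0>0$,

$$cT\le\mathcal K(1)-\mathcal K(1-\gamma^2/T^2)\le CT\cdot\frac{r_0}{T^2}+\sum_{r>r_0}a_r.$$

Take $r_0$ to be a small constant times $T^2$. Then $\sum_{r>r_0}a_r\ge cT$.

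For $r>r_0$ and $i\ne j$, Assumption 1 and the lower bound on $T$ give $|x_i^Tx_j|^r\le e^{-r\delta^2/2}\le1/(2n)$. By diagonal dominance, $[(x_i^Tx_j)^r]_{i,j}\succeq I/2$. The remaining terms of the series are positive semidefinite, so the least eigenvalue is at least $cT$. ∎

### D.3 Convergence of Gradient Descent

Fix $R$, and consider the ball $\|W-W^{(0)}\|_F\le R/\sqrt m$ in the trainable weights. We first show that, uniformly on this ball, the gradient of each output changes by $o_{\mathbb P}(\sqrt m)$.

The trainable matrices have spectral norm $O_{\mathbb P}(1)$. The rescaled pre-activations therefore move by $O_{\mathbb P}(1)$ in Euclidean norm. Their limiting empirical laws have no atom at zero, so only $o_{\mathbb P}(m)$ gates change.

At initialization, each back-propagated vector has the form $U^TB^Te_\alpha$, where $U$ is independent of $B$ and $\|U\|_2=O_{\mathbb P}(1)$. Its empirical fourth moment is thus $O_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality, its restriction to any set of $o(m)$ coordinates has norm $o_{\mathbb P}(\sqrt m)$. Induction downward from the top layer now proves the assertion about gradients.

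Along a segment in weight space, $f$ is continuous and piecewise polynomial, and back-propagation gives its derivative at all but finitely many points. Let $r_t\in\mathbb R^{nd}$ be the vector of residuals, and let $\mathcal G$ be the Gram matrix at initialization. As long as the iterates stay in the ball, integrating along one step gives, uniformly in $t$,

$$\|r_{t+1}-(I-\eta\mathcal G)r_t\|=o_{\mathbb P}(1)\,\|r_t\|.$$

By Proposition 3 and the choice of $\eta$, the spectrum of $\eta\mathcal G$ lies in $[2c'/n,1]$ with probability tending to one. Hence $\|r_{t+1}\|\le(1-c'/n)\|r_t\|$.

Since $\|r_0\|=O_{\mathbb P}(1)$, the total length of the steps, up to and including a first exit from the ball, is at most

$$\eta\,O_{\mathbb P}(\sqrt m)\sum_{t\ge0}(1-c'/n)^t\|r_0\|=O_{\mathbb P}(m^{-1/2}).$$

The implied bound does not depend on $R$. The probability of an exit therefore vanishes as $m\to\infty$ and then $R\to\infty$. This proves Theorem 3. ∎
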